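\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bB}{{\bf B}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bK}{{\bf K}}
\newcommand{\bL}{{\bf L}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bU}{{\bf U}}
\allowdisplaybreaks

\title{A randomized parallel-in-time method with a nearly linear number of spatial solves for non-local evolutionary equations of arbitrary contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

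\begin{document}
\maketitle

\begin{abstract}
We study parallel-in-time (PinT) solution of the all-at-once system given by $N$ uniform steps of the L1 scheme for a diffusion equation of order $\alpha\in(0,1]$ in time. The case $\alpha=1$ is backward Euler. The diffusion coefficient may be rough in space and time, and its contrast $\kappa$ may be infinite. More generally, the spatial operators may be subdifferentials of arbitrary closed proper convex functions. The usual PinT iterations visit every time step in every iteration, so their total work grows with their iteration count. We show that this loss can be avoided. Let $\Lambda=\min\{\kappa,N^{\alpha}\}$. We construct a randomized method that reaches root-mean-square accuracy $\varepsilon$, relative to the data, in $\mathcal{O}(\sqrt{\Lambda}\log(2\Lambda/\varepsilon))$ parallel rounds, and whose expected total number of spatial solves is only $\mathcal{O}(N\log^2(2\Lambda)\log(2\Lambda/\varepsilon))$. The constants are absolute. A spatial solve is the exact solution of a problem of the same type as one implicit time step. If the reference operator that defines $\kappa$ is zero or has a fast diagonalization, the remaining arithmetic is nearly linear in the number of unknowns. Up to logarithms, the speed-up over time stepping is therefore linear on as many as $N/\sqrt{\Lambda}\geq N^{1-\alpha/2}$ processors. For $\kappa\geq2$ and $\varepsilon$ below a constant times $\Lambda^{-1/2}$, we prove that the resulting number of rounds is optimal up to logarithms, for every number of processors, among algorithms that access general symmetric spatial matrices through shifted solves and products.
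\end{abstract}

\section{Introduction}\label{sec:intro}
Our model problem is the evolutionary equation
\begin{align}
&\partial_t^{\alpha}u=\nabla\cdot(a({\bf x},t)\nabla u)+f({\bf x},t),\quad {\bf x}\in\Omega\subset\R^d,\ t\in(0,T],\label{pde}\\
&u=0\ \text{ on }\partial\Omega\times(0,T],\qquad u(\cdot,0)=u_{\rm in}\ \text{ in }\Omega.
\end{align}
For $\alpha\in(0,1)$, $\partial_t^{\alpha}u=\frac{1}{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}\partial_su\,ds$ is non-local with a weakly singular kernel, and $\partial_t^1=\partial_t$. The coefficient $a$ is a nonnegative scalar or a symmetric positive semi-definite matrix. No smoothness of $a$ or $\Omega$ is required.

Let $\tau=T/N$, and let $\bL_n\in\R^{J\times J}$ be $\Gamma(2-\alpha)\tau^{\alpha}$ times a symmetric positive semi-definite discretization of $-\nabla\cdot(a(\cdot,n\tau)\nabla)$. After scaling, and with the initial value moved to the right-hand side, the L1 scheme \cite{sunwu,linxu} reads
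\begin{equation}\label{scheme}
\sum_{i=1}^{n}b_{n-i}(u^i-u^{i-1})+\bL_nu^n=f^n,\quad n=1,\dots,N,\qquad u^0=0,
\end{equation}
where $b_0=1$ and $b_i=(i+1)^{1-\alpha}-i^{1-\alpha}$ for $i\geq1$. Let $\bT$ be the lower triangular Toeplitz matrix with first column $(b_0,b_1-b_0,\dots,b_{N-1}-b_{N-2})$. Choose a reference matrix $\bL_0$ with ${\bf O}\preceq\bL_0\preceq\bL_n$ for all $n$, and put $\varphi_n(v)=\frac12v^{\rm T}(\bL_n-\bL_0)v$. Then $u=(u^1;\dots;u^N)$ solves the all-at-once system
\begin{equation}\label{aao}
\bP u+w=f,\qquad w^n\in\partial\varphi_n(u^n)\quad(1\leq n\leq N),\qquad \bP=\bT\otimes\bI_J+\bI_N\otimes\bL_0 .
\end{equation}
If $0<\check a\leq a\leq\hat a$, we may let $\bL_0$ be the matrix of the constant coefficient $\check a$. For the usual discretizations we then have $\bL_n\preceq\kappa\bL_0$, where $\kappa=\hat a/\check a$ is the \emph{contrast}. We may always take $\bL_0={\bf O}$ and $\kappa=\infty$, and this covers coefficients with zeros and irregular domains. We allow arbitrary convex $\varphi_n$ in \eqref{aao}. This includes $p$-Laplace flows, total variation flow and problems with moving obstacles.

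Time stepping applies $(\bI+\bL_0+\partial\varphi_n)^{-1}$ once for each $n$. Our method uses an operation of the same type, which we call a \emph{spatial solve}: one application of
\begin{equation}\label{solve}
(\bH+\partial\varphi_n)^{-1},\qquad \bH=4(\bI+\bL_0).
\end{equation}
For \eqref{scheme} this is a solve with $4\bI+3\bL_0+\bL_n$. A \emph{round} is a batch of spatial solves that can run simultaneously. Time stepping takes $N$ solves and $N$ rounds. The aim of a PinT method is to take far fewer rounds without taking many more solves.

When $a$ does not depend on $t$, the time steps can be decoupled by an approximate diagonalization of $\bT$ \cite{lupangsun}. For such $a$, Lin, Ng and Zhi \cite{lnz} built a two-sided preconditioner from a constant-coefficient matrix of the form $\bP$. It is applied by fast transforms, and the preconditioned matrix has condition number at most $\kappa$. They left open the cases of large contrast, vanishing coefficients and irregular domains. Later work on the same equation includes single-sided \cite{ldh}, multilevel Toeplitz \cite{hhcl} and block triangular \cite{khan} preconditioners. For $\alpha=1$ there are parareal \cite{parareal} and multigrid reduction in time \cite{mgrit}; see \cite{southworth} for their convergence theory. Neum\"uller and Smears \cite{ns} allow rough dependence on time, with bounds that depend on the spectral equivalence of the $\bL_n$ to one fixed matrix. Splitting methods \cite{lionsmercier,eyremilton,cp} can reduce the dependence on a contrast to its square root. All these iterations treat every time step in every iteration. An iteration count of $\sqrt\kappa$ thus costs $N\sqrt\kappa$ spatial operations, and the parallel efficiency falls accordingly.

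Here we separate the total work from the iteration count. With $\Lambda=\min\{\kappa,N^\alpha\}$, and with logarithms suppressed, the costs are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
& rounds & spatial solves\\
\hline
time stepping & $N$ & $N$\\
accelerated iteration over all time steps (Remark \ref{rem:det}) & $\sqrt\Lambda$ & $N\sqrt\Lambda$\\
randomized method (Theorem \ref{thm:main}) & $\sqrt\Lambda$ & $N$\\
black-box lower bound (Theorem \ref{thm:lower}) & $\sqrt\Lambda$ & $N$\\
\hline
\end{tabular}
\end{center}
For example, $N$ backward Euler steps of any non-autonomous convex gradient flow can be computed on $\sqrt N$ processors in about $\sqrt N$ rounds. For subdiffusion, $N^{1-\alpha/2}$ processors need about $N^{\alpha/2}$ rounds. In this model a longer memory makes the equation easier to parallelize. We know of no earlier PinT method that is proved to give a polynomial speed-up with polylogarithmic work overhead for this class of problems, even for $\alpha=1$ and linear equations. Note that \eqref{solve} involves the true coefficient, unlike the transforms in \cite{lnz}. We do not make a single time step cheaper. We show that contrast, degeneracy and geometry cost only logarithmically more work than they already cost in time stepping.

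The method starts from a primal--dual form of accelerated gradient descent \cite{cp,lanzhou} and performs the spatial solves only at randomly chosen time steps. The main observation is a consequence of causality. The sampling error at step $n$ is uncorrelated with everything computed at earlier steps, so its direct contribution to the energy balance involves only the \emph{diagonal} of $\bP^{-1}$, and not its much larger norm. The sampling errors are organized along a binary tree of past iterates. A momentum term along the same tree produces exactly the dissipation that absorbs them.

Several ingredients are borrowed. Sampling differences of gradients comes from \cite{svrg}, with nested reference points in \cite{snvrg}. Momentum towards a reference point comes from \cite{katyusha}, and long memory is used to stabilize stochastic acceleration in \cite{yarotsky}. The tree is Fenwick's \cite{fenwick}, and the telescoping argument is of the kind used in \cite{willems}. The lower bound follows known lines: it combines an alternating chain \cite{arjevani} with a rotation argument as in \cite{chewi}.

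Section \ref{sec:method} defines the method and proves its convergence. Section \ref{sec:impl} bounds the arithmetic outside the spatial solves. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:concl} lists some open questions.

\section{A Randomized Sweep and Its Convergence}\label{sec:method}
We write $X\lesssim Y$ if $X\leq cY$ with an absolute constant $c$.

\begin{assumption}\label{ass}
Let $N\geq2$ and $\kappa\in[1,\infty]$.
\begin{description}
\item[(i)] $b_i=\int_{[0,1]}t^i\,d\nu(t)$ for a probability measure $\nu$, where $0^0=1$.
\item[(ii)] $\bL_0$ is symmetric positive semi-definite. Each $\varphi_n:\R^J\to\R\cup\{+\infty\}$ is closed, proper and convex, with $0\in\partial\varphi_n(0)$.
\item[(iii)] If $\kappa<\infty$, then $\bL_0\succ{\bf O}$, each $\varphi_n$ is finite, and $\frac\kappa2v^{\rm T}\bL_0v-\varphi_n(v)$ is convex.
\end{description}
\end{assumption}
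The L1 weights satisfy (i), since $b_i=\frac{1-\alpha}{\Gamma(\alpha)}\int_0^\infty e^{-is}(1-e^{-s})s^{\alpha-2}ds$ for $\alpha<1$, while $\nu$ is the unit mass at $0$ for $\alpha=1$. The condition $0\in\partial\varphi_n(0)$ is a normalization. One solve gives a point on the graph of $\partial\varphi_n$, and moving the origin there replaces $f$ by the initial residual. Define
\[
\mu=\frac1N\sum_{i=0}^{N-1}b_i\in\Big[\frac1N,1\Big],\qquad \Lambda=\min\{\kappa,\mu^{-1}\},\qquad
\|v\|_{\pm}^2=\sum_{n=1}^N(v^n)^{\rm T}(\mu\bI+\bL_0)^{\pm1}v^n .
\]
For the L1 scheme, $\mu=N^{-\alpha}$. In the proofs we use the inner product
\[
\ip{v}{v'}=\sum_{n=1}^N\theta^{2(n-1)}(v^n)^{\rm T}v'^{\,n},\qquad\theta=1-1/N .
\]
Its norm $\|\cdot\|$ satisfies $\frac13\|v\|_2\leq\|v\|\leq\|v\|_2$. After an orthogonal change of spatial basis we may assume that $\bL_0$ is diagonal. Then $\bP$ acts on each spatial component as $\bP_\lambda=\bT+\lambda\bI$, where $\lambda\geq0$ is the corresponding entry of $\bL_0$. Spatial matrices act on space-time vectors blockwise.

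\begin{lemma}\label{lem:P}
The first column of $\bP_\lambda^{-1}$ satisfies $(1+\lambda)^{-1}=\rho_0\geq\rho_1\geq\dots\geq\rho_{N-1}\geq 0$. Moreover $\|\bI-\bT\|\leq1-\mu/3$, and for $v\in\R^N$
\begin{equation}\label{coer}
\ip{\bP_\lambda v}{v}\geq\frac{\|\bP_\lambda v\|^2}{2(1+\lambda)}+\frac{\lambda+\mu/3}{2}\|v\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The matrix $\bI-\bT$ is nonnegative and strictly lower triangular, so $\rho_i\geq0$. We use Kaluza's theorem \cite{kaluza}: if the coefficients of a power series are positive and log-convex, then all coefficients of its reciprocal, except the constant term, are nonpositive. For $\lambda>0$ the moment sequence $b_i+\lambda$ is positive and log-convex, and the reciprocal of $\sum(b_i+\lambda)z^i$ is $(1-z)\sum\rho_iz^i$. So $\rho_i$ is nonincreasing. The case $\lambda=0$ follows by continuity.

Young's inequality for convolutions and summation by parts give
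\[
\|\bI-\bT\|\leq\sum_{i=1}^{N-1}(b_{i-1}-b_i)\theta^i\leq1-(1-\theta)\sum_{i=0}^{N-1}b_i\theta^i\leq1-\mu/3 .
\]
Hence $\|(1+\lambda)v-\bP_\lambda v\|^2\leq(1-\mu/3)^2\|v\|^2$. Expanding the left side and using $(1+\lambda)^2-(1-\mu/3)^2\geq(1+\lambda)(\lambda+\mu/3)$ yields \eqref{coer}.
\end{proof}

Thus $\bP$ is strongly monotone and \eqref{aao} has a unique solution. We have $\ip{\bP u}{u}+\ip wu=\ip fu$ and $\ip wu\geq0$. Together with \eqref{coer} and $w=f-\bP u$, this gives the stability estimate
\begin{equation}\label{stab}
\|u\|_+^2+\ip wu+\ip{w}{\bH^{-1}w}\lesssim\|f\|_-^2 .
\end{equation}

We next pass to a problem with smooth energies. Let $\bM$ be the entrywise minimum of the diagonal matrices $\bH$ and $\kappa\bL_0$, with $\bM=\bH$ if $\kappa=\infty$. Define the scaled Moreau envelopes
\[
\psi_n(z)=\min_{v\in\R^J}\Big\{\varphi_n(v)+\tfrac12(v-\bM^{-1/2}z)^{\rm T}\bH(v-\bM^{-1/2}z)\Big\},\qquad G(z)^n=\nabla\psi_n(z^n).
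\]
One evaluation of $\nabla\psi_n$ takes one spatial solve. We use standard facts on convex conjugates \cite{bc}. The conjugate of $\psi_n$ is $g\mapsto\varphi_n^*(\bM^{1/2}g)+\frac12g^{\rm T}\bM\bH^{-1}g$. If $\kappa<\infty$, then $\varphi_n^*(w)-\frac12w^{\rm T}(\kappa\bL_0)^{-1}w$ is convex by (iii), and $\bH^{-1}+(\kappa\bL_0)^{-1}\succeq\bM^{-1}$. So in all cases $\psi_n^*$ is $1$-strongly convex, and $\psi_n$ is convex with a $1$-Lipschitz gradient. The vectors $z_*=\bM^{1/2}(u+\bH^{-1}w)$ and $g_*=\bM^{-1/2}w$ satisfy
\begin{equation}\label{fixed}
z_*=\hat f-\bK g_*,\quad g_*=G(z_*),\qquad\text{where }\ \hat f=\bM^{1/2}\bP^{-1}f,\quad \bK=\bM(\bP^{-1}-\bH^{-1}).
\end{equation}
Let $\Psi(x)=\sum_n\theta^{2(n-1)}\psi_n(x^n)$ and $F(x)=\Psi(x)-\Psi(z_*)-\ip{g_*}{x-z_*}$. The basic inequality for smooth convex functions \cite[Theorem 2.1.5]{nesterov} gives
\begin{equation}\label{smooth}
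\ip{G(x)-g_*}{x-x'}\geq F(x)-F(x')+\tfrac12\|G(x)-G(x')\|^2,\qquad F(x)\geq\tfrac12\|G(x)-g_*\|^2 .
\end{equation}

\begin{lemma}\label{lem:K}
Fix a spatial component, and let $\vartheta\in(0,1]$ be the corresponding entry of $\bM\bH^{-1}$. On this component $\bK$ is lower triangular Toeplitz. Its first column $(K_i)$, extended by $K_i=0$ for $i<0$, satisfies $K_0=3\vartheta$ and $\sum_{i=0}^{N-1}|K_i-K_{i-1}|\leq10\vartheta$. Furthermore,
\begin{equation}\label{Kcoer}
\ip{\bK g}{g}\geq\vartheta\|g\|^2+\frac{\|\bK g\|^2}{24\Lambda},\qquad g\in\R^N.
\end{equation}
\end{lemma}
\begin{proof}
The entry of $\bM$ is $M=4(1+\lambda)\vartheta$, and $\bK=M\bP_\lambda^{-1}-\vartheta\bI$. The claims about $(K_i)$ follow from the monotonicity of $\rho_i$ and from $M\rho_0=4\vartheta$. Let $v=\bP_\lambda^{-1}g$. By \eqref{coer},
\[
\ip{\bK g}{g}\geq\vartheta\|g\|^2+\tfrac12M(\lambda+\mu/3)\|v\|^2 .
\]
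Also $\bK g=M\big(\frac34\bI+\frac{\bI-\bT}{4(1+\lambda)}\big)v$, so $\|\bK g\|\leq M\|v\|$. Finally, $M/(\lambda+\mu/3)\leq\min\{\kappa,12/\mu\}\leq12\Lambda$.
\end{proof}

The method uses a coarse time grid of spacing $m=\lceil\sqrt\Lambda\,\rceil\leq N$. Its points are $1+im$ with $0\leq i<\lfloor N/m\rfloor$. Let $\underline n$ be the last coarse point not exceeding $n$. Let $\bC$ be the projector that sets all non-coarse time levels to zero.

\begin{lemma}\label{lem:coarse}
\begin{description}
\item[(i)] $\|\bC\bK g\|^2\lesssim m\ip{\bK g}{g}$ for all $g\in\R^{NJ}$.
\item[(ii)] Let $g,e,y$ be square-integrable random vectors with $y=\bC y$. Suppose that $\E[e_j^ne_j^i]=0$ for all $n\neq i$ and every spatial index $j$. Then $v=\bK(g+e+y)$ satisfies
\[
\E\|v\|^2\lesssim m^2\,\E\|g\|^2+m\,\E\big(\|\bC v\|^2+\|e\|^2+\|y\|^2\big).
\]
\end{description}
\end{lemma}
\begin{proof}
It suffices to treat one spatial component. Put $(\bS v)^n=v^{\underline n}$. Each coarse point equals $\underline n$ for at least $m$ and fewer than $2m$ values of $n$. Hence $m\|\bC v\|_2^2\leq\|\bS v\|_2^2\leq2m\|\bC v\|_2^2$. The entries of $\bB=(\bI-\bS)\bK$ satisfy
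\[
|B_{ni}|=|K_{n-i}-K_{\underline n-i}|\leq\sum_{\underline n<t\leq n}|K_{t-i}-K_{t-i-1}| .
\]
By Lemma \ref{lem:K}, every entry is at most $10\vartheta$ in modulus, and every absolute row or column sum is at most $20m\vartheta$. If $n$ is fixed and $i$ runs over the coarse points only, each value of $t-i$ occurs at most twice. So the absolute row sums of $\bB\bC$ are at most $20\vartheta$. By Schur's test, $\|\bB\|_2\leq20m\vartheta$ and $\|\bB\bC\|_2\leq20\sqrt m$. Each column of $\bB$ has squared length at most $200m$, so $\E\|\bB e\|_2^2\leq200m\,\E\|e\|_2^2$. Now (ii) follows from $v=\bS v+\bB g+\bB e+\bB\bC y$. For (i), use \eqref{Kcoer}:
\[
m\|\bC\bK g\|_2^2\leq\|\bK g-\bB g\|_2^2\lesssim(\Lambda+m^2)\ip{\bK g}{g}.\qedhere
\]
\end{proof}

We now define the method. Let $c_1,c_2\geq1$ be absolute constants, to be fixed in Lemma \ref{lem:sweep}. Put $\sigma=1/(c_1m)$, and let $R=2^q$ be the least power of two with $R\geq c_2m$. For $1\leq k\leq R$, let $\ell(k)$ be the largest power of two dividing $k$, and call $\pi(k)=k-\ell(k)$ the parent of $k$. Set
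\[
\delta=\frac1{2(q+1)},\qquad \beta_k=1-\delta\cdot\#\{1\leq i\leq R:\ \pi(i)<k\leq i\},\qquad p_k=\min\Big\{1,\frac{10\sigma\ell(k)}{\delta}\Big\}.
\]
The intervals $(\pi(i),i]$ of any given length are disjoint, and there are $q+1$ lengths. So $\beta_k\geq\frac12$.

\medskip
\noindent{\bf One sweep.} The input is a pair $(x_0,\zeta)$ with $\zeta=\bC\zeta$. Compute $\hat g_0=G(x_0)$, and find $z_0$ from
\begin{equation}\label{step0}
z_0=\hat f-\bK(\hat g_0+y_0),\qquad y_0=\bC z_0-\zeta .
\end{equation}
Let $\xi_k^n\in\{0,1\}$ be independent random variables with $\E\xi_k^n=p_k$. Put $\bar z_1=z_0$, and $\bar z_k=2z_{k-1}-z_{k-2}$ for $k\geq2$. For $k=1,\dots,R$, define
\begin{align}
x_k&=\frac{\beta_kx_{k-1}+\delta x_{\pi(k)}+\sigma\bar z_k}{\beta_k+\delta+\sigma},\label{step1}\\
\hat g_k^n&=\hat g_{\pi(k)}^n+\frac{\xi_k^n}{p_k}\big(\nabla\psi_n(x_k^n)-\nabla\psi_n(x_{\pi(k)}^n)\big),\quad n=1,\dots,N,\label{step2}\\
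z_k&=\hat f-\bK(\hat g_k+y_k),\qquad y_k=\bC(z_k-z_{k-1}).\label{step3}
\end{align}
The output is $(x_k,\bC z_k)$, where $k$ is drawn uniformly from $\{1,\dots,R\}$, independently of the $\xi$'s.
\medskip

Equations \eqref{step0} and \eqref{step3} are linear systems with the matrix $\bI+\bK\bC$, which is lower triangular with positive diagonal. They do not involve the $\varphi_n$. Step \eqref{step2} is one round, with two spatial solves for each $n$ such that $\xi_k^n=1$.

In the next two lemmas the input is deterministic, and we write
\[
g_k=G(x_k),\qquad e_k=\hat g_k-g_k,\qquad s_k=\hat g_k+y_k-g_*,\qquad h_k=\ip{\bK s_k}{s_k}\geq0 .
\]
By \eqref{fixed}, $z_k-z_*=-\bK s_k$. Let $\mathcal F_n$ be the $\sigma$-algebra generated by $\{\xi_k^i:\ i\leq n,\ 1\leq k\leq R\}$. This filtration follows physical time and contains the random choices of all iterations.

\begin{lemma}\label{lem:noise}
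\begin{description}
\item[(i)] $e_k^n$ and $s_k^n$ are $\mathcal F_n$-measurable, and $\E[e_k^n\mid\mathcal F_{n-1}]=0$.
\item[(ii)] $|\E\ip{e_k}{z_k-z_*}|\leq\frac12\E h_k+\frac92\E\|e_k\|^2$.
\item[(iii)] $\sum_{k=1}^R\E\|e_k\|^2\leq\frac{\delta}{10\sigma}\sum_{k=1}^R\E\|g_k-g_{\pi(k)}\|^2$.
\end{description}
\end{lemma}
\begin{proof}
Every operation in a sweep is pointwise or lower triangular in time. This gives the measurability. We have $e_0=0$ and
\begin{equation}\label{erec}
e_k^n=e_{\pi(k)}^n+(\xi_k^n/p_k-1)(g_k^n-g_{\pi(k)}^n).
\end{equation}
The vectors $g_k$, $g_{\pi(k)}$ and $e_{\pi(k)}$ depend only on the $\xi_{k'}^i$ with $k'<k$. So $\xi_k^n$ is independent of these vectors and $\mathcal F_{n-1}$ jointly. Induction on $k$ proves (i).

Let $\bK_{\rm d}=3\bM\bH^{-1}$ be the diagonal of $\bK$. The $n$th block of $(\bK-\bK_{\rm d})s_k$ is $\mathcal F_{n-1}$-measurable. By (i),
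\[
\E\ip{e_k}{z_k-z_*}=-\E\ip{e_k}{\bK_{\rm d}s_k}.
\]
By \eqref{Kcoer} and $\vartheta\leq1$, we have $\|\bK_{\rm d}s_k\|^2\leq9h_k$. This proves (ii).

By \eqref{erec} and the same independence, $\E\|e_k\|^2=\E\|e_{\pi(k)}\|^2+(p_k^{-1}-1)\E\|g_k-g_{\pi(k)}\|^2$. Unroll this recursion. The term with index $i\geq1$ occurs in $\E\|e_k\|^2$ only when $i\leq k<i+\ell(i)$. Since $\ell(i)(p_i^{-1}-1)\leq\delta/(10\sigma)$, we obtain (iii).
\end{proof}

\begin{lemma}\label{lem:sweep}
Let $\Phi(x,\zeta)=mF(x)+\|\zeta-\bC z_*\|^2$. Then $h_0\lesssim\Phi(x_0,\zeta)$. For suitable absolute constants $c_1,c_2$, the output $(x',\zeta')$ of a sweep satisfies $\E\Phi(x',\zeta')\leq\frac12\Phi(x_0,\zeta)$.
\end{lemma}
\begin{proof}
Write $\Phi_0=\Phi(x_0,\zeta)$, $F_k=F(x_k)$, $\tilde g_k=g_k-g_*$ and $\tilde z_k=z_k-z_*$. Interpret $\bC\tilde z_{-1}$ as $\zeta-\bC z_*$. We have $s_k=\tilde g_k+e_k+y_k$ and $\ip{s_k}{\tilde z_k}=-h_k$. Hence, for $0\leq k\leq R$,
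\begin{equation}\label{zid}
\ip{\tilde g_k}{\tilde z_k}=-h_k-\ip{e_k}{\tilde z_k}-\tfrac12\big(\|\bC\tilde z_k\|^2-\|\bC\tilde z_{k-1}\|^2+\|y_k\|^2\big).
\end{equation}
Set $g_{R+1}=g_*$ and
\[
\mathcal E=\sum_{k=1}^R\E\|e_k\|^2,\qquad\mathcal G=\sum_{k=1}^{R+1}\E\|g_k-g_{k-1}\|^2,\qquad\mathcal Y=\sum_{k=0}^R\E\|y_k\|^2 .
\]

\emph{Step 1: the start.} Lemma \ref{lem:coarse}(ii) with $e=0$ gives $\|\tilde z_0\|\lesssim m\|\tilde g_0\|+\sqrt m(\|\bC\tilde z_0\|+\|y_0\|)$. Insert this into \eqref{zid} with $k=0$, and use Young's inequality and \eqref{smooth}:
\begin{equation}\label{start}
h_0+\|\bC\tilde z_0\|^2+\|y_0\|^2\lesssim\|\zeta-\bC z_*\|^2+m\|\tilde g_0\|^2\lesssim\Phi_0 .
\end{equation}

\emph{Step 2: the $z$-iterates.} Sum \eqref{zid} over $1\leq k\leq R$ and apply Lemma \ref{lem:noise}(ii):
\begin{equation}\label{zsum}
\sum_{k=1}^R\E\ip{\tilde g_k}{\tilde z_k}\leq-\frac12\sum_{k=1}^R\E h_k+\frac92\mathcal E-\frac12\mathcal Y+\frac12\big(\|\bC\tilde z_0\|^2+\|y_0\|^2\big).
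\end{equation}

\emph{Step 3: the $x$-iterates.} By \eqref{step1},
\[
\sigma(\bar z_k-z_*)=\sigma(x_k-z_*)+\beta_k(x_k-x_{k-1})+\delta(x_k-x_{\pi(k)}).
\]
Take the inner product with $\tilde g_k$ and apply \eqref{smooth} to each term:
\begin{align*}
\sigma\ip{\tilde g_k}{\bar z_k-z_*}\geq{}&\sigma F_k+\beta_k(F_k-F_{k-1})+\delta(F_k-F_{\pi(k)})\\
&+\tfrac14\|g_k-g_{k-1}\|^2+\tfrac\delta2\|g_k-g_{\pi(k)}\|^2 .
\end{align*}
Write $F_i-F_{\pi(i)}=\sum_{\pi(i)<k\leq i}(F_k-F_{k-1})$. By the definition of $\beta_k$, the differences of values of $F$ then add up to $F_R-F_0$. Also $F_R\geq\frac12\|g_{R+1}-g_R\|^2$. With Lemma \ref{lem:noise}(iii) we get
\begin{equation}\label{xsum}
\sum_{k=1}^R\E\ip{\tilde g_k}{\bar z_k-z_*}\geq\sum_{k=1}^R\E F_k-\frac{F_0}\sigma+\frac{\mathcal G}{4\sigma}+5\mathcal E .
\end{equation}

\emph{Step 4: the extrapolation.} Let $d_0=0$ and $d_k=z_k-z_{k-1}$ for $k\geq1$. Then $\bar z_k-z_k=d_{k-1}-d_k$. Since $\tilde g_{R+1}=0$, summation by parts gives
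\[
\sum_{k=1}^R\ip{\tilde g_k}{\bar z_k-z_k}=\sum_{k=1}^R\ip{g_{k+1}-g_k}{d_k}.
\]
For $k\geq1$ we have $\bC d_k=y_k$ and
\[
-d_k=\bK\big[(g_k-g_{k-1})+(e_k-e_{k-1})+(y_k-y_{k-1})\big].
\]
By Lemma \ref{lem:noise}(i), the blocks of $e_k-e_{k-1}$ are martingale differences in $n$. So Lemma \ref{lem:coarse}(ii) applies and gives $\sum_k\E\|d_k\|^2\lesssim m^2\mathcal G+m(\mathcal E+\mathcal Y)$. By the Cauchy--Schwarz and Young inequalities,
\begin{equation}\label{cross}
\sum_{k=1}^R\E\ip{\tilde g_k}{\bar z_k-z_k}\leq c_3m\,\mathcal G+\tfrac14(\mathcal E+\mathcal Y),
\end{equation}
where $c_3\geq1$ is absolute and does not depend on $c_1$ or $c_2$.

\emph{Step 5: conclusion.} The left side of \eqref{xsum} is the sum of the left sides of \eqref{zsum} and \eqref{cross}. Choose $c_1=4c_3$. The terms in $\mathcal G$ cancel, and those in $\mathcal E$ and $\mathcal Y$ can be dropped, since $5>\frac92+\frac14$ and $\frac12>\frac14$. With \eqref{start}, this leaves
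\[
\sum_{k=1}^R\E(F_k+h_k)\lesssim\Phi_0 .
\]
By Lemma \ref{lem:coarse}(i), $\Phi(x_k,\bC z_k)\lesssim m(F_k+h_k)$. Hence $\E\Phi(x',\zeta')\leq c_4(m/R)\Phi_0$, where $c_4\geq1$ does not depend on $c_2$. Take $c_2=2c_4$.
\end{proof}

The full method starts from $(x_0,\zeta)=(0,0)$ and performs $S$ sweeps with independent random choices, each on the output of the previous one. It then performs \eqref{step0} once more on the final pair and returns
\[
\hat u=\bP^{-1}\big(f-\bM^{1/2}(\hat g_0+y_0)\big).
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $0<\varepsilon\leq1$. With $S=\mathcal O(\log(2\Lambda/\varepsilon))$ sweeps, the output satisfies
\begin{equation}\label{acc}
\E\|\hat u-u\|_+^2\leq\varepsilon^2\|f\|_-^2 .
\end{equation}
The method takes $\mathcal O(\sqrt\Lambda\log(2\Lambda/\varepsilon))$ rounds. Its expected total number of spatial solves is
\[
\mathcal O\big(N\log^2(2\Lambda)\log(2\Lambda/\varepsilon)\big).
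\]
All implied constants are absolute.
\end{theorem}
\begin{proof}
Since $0$ minimizes $\Psi$, we have $F(0)\leq\ip{g_*}{z_*}=\ip wu+\ip w{\bH^{-1}w}$. Since $\bM\preceq4\Lambda(\mu\bI+\bL_0)$ and $\bM\preceq\bH$, we also have $\|z_*\|^2\lesssim\Lambda\|u\|_+^2+\ip w{\bH^{-1}w}$. So \eqref{stab} gives $\Phi(0,0)\lesssim\Lambda\|f\|_-^2$.

In the last step, $\hat u-u=-\bP^{-1}\bM^{1/2}s_0$. By \eqref{coer} and \eqref{Kcoer},
\[
\|\hat u-u\|_+^2\lesssim\ip{\bM\bP^{-1}s_0}{s_0}=h_0+\ip{\bM\bH^{-1}s_0}{s_0}\leq2h_0 .
\]
Apply Lemma \ref{lem:sweep} to each sweep, conditionally on the earlier ones. This gives $\E\|\hat u-u\|_+^2\lesssim2^{-S}\Lambda\|f\|_-^2$, which proves \eqref{acc}.

A sweep has $R+1\lesssim\sqrt\Lambda$ rounds. We have $\sum_{k=1}^R\ell(k)=R(q/2+1)$ and $\sigma R\lesssim1$. So its expected number of solves is
\[
N+2N\sum_{k=1}^Rp_k\leq N+\frac{20N\sigma}{\delta}R(q/2+1)\lesssim N(q+1)^2\lesssim N\log^2(2\Lambda).\qedhere
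\]
\end{proof}

On $W$ processors a batch of $B$ solves takes $\lceil B/W\rceil$ rounds. This gives the following corollary.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, with at most $W$ spatial solves per round, the accuracy \eqref{acc} is reached in an expected number of rounds of order
\[
\Big(\frac{N\log^2(2\Lambda)}{W}+\sqrt\Lambda\Big)\log\frac{2\Lambda}\varepsilon .
\]
For the L1 scheme, $\sqrt\Lambda=\min\{\sqrt\kappa,N^{\alpha/2}\}$, and the bound is uniform in $\alpha\in(0,1]$.
\end{corollary}

\begin{remark}\label{rem:det}
If every $p_k$ is set to $1$, then $e_k=0$ and the same proof gives the same number of rounds, with order $N$ solves in each. Sampling saves a factor $\sqrt\Lambda/\log^2(2\Lambda)$ in the bound on the solves.
\end{remark}

\section{The Implementation}\label{sec:impl}
If \eqref{step1} and \eqref{step3} were carried out at all time levels, every round would cost at least $NJ$ flops, which could outweigh the sampled solves. We show that the iterates need only be evaluated where they are used. We work in exact arithmetic. By \emph{depth} we mean the length of the longest chain of dependent operations.

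First we compress the kernel into a sum of exponentials, as in \cite{jiang}.

\begin{lemma}\label{lem:soe}
Let Assumption \ref{ass}{\rm(i)} hold and let $0<\eta\leq\frac12$. There is a probability measure on $[0,1]$ with $r=\mathcal O(\log^2(N/\eta))$ atoms whose moments satisfy $|\tilde b_i-b_i|\leq\eta$ for $0\leq i<N$.
\end{lemma}
\begin{proof}
Write $t=e^{-s}$. Move the mass of $\nu$ on $s>\log(1/\eta)$ to $t=0$. This changes each $t^i$ by at most $\eta$. Cover the remaining range of $s$ by $[0,1/N]$ and $\mathcal O(\log(N/\eta))$ intervals $(A,2A]$. On each of these, $e^{-is}$ is within $\eta/2$ of a polynomial of degree $\mathcal O(\log(1/\eta))$. On the first interval this follows from Taylor's formula, as $is\leq1$. On the others it holds because $|e^{-is}|\leq1$ on the disc $|s-\frac32A|\leq\frac32A$, whose radius is three times the half-length of the interval. (Here $i$ is the index.) On each interval, replace the measure by its Gauss rule of that degree of exactness, which has positive weights. Keep the measure if it already has fewer atoms.
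\end{proof}

The atoms and weights depend only on $\nu$, $N$ and $\eta$. As usual for quadrature rules, we regard them as given constants.

\begin{theorem}\label{thm:flops}
Let Assumption \ref{ass} hold. Suppose that the eigenvalues of $\bL_0$ are known, and that an orthogonal matrix diagonalizing $\bL_0$, and its transpose, can be applied in $\mathcal O(J\log 2J)$ flops and polylogarithmic depth. Then the bounds of Theorem \ref{thm:main} can be attained with an expected number of
\[
\mathcal O\big(NJ\log^{c}(NJ/\varepsilon)\big)
\]
operations outside the spatial solves, and with expected depth $\mathcal O(\log^c(NJ/\varepsilon))$ per round outside the solves. Here $c$ is an absolute constant.
\end{theorem}

The hypothesis holds for $\bL_0={\bf O}$. By the fast sine transform, it also holds for a multiple of the finite difference Dirichlet Laplacian on a hyper-rectangle.

\begin{proof}
\emph{Step 1: low rank.} Replace $b_i$ by $\tilde b_i$, where $\eta$ is a small constant times $\varepsilon/N^2$. Assumption \ref{ass} still holds, and $\mu$ changes by at most a factor $2$. Let $\tilde u$ be the new solution. By monotonicity, \eqref{coer} and \eqref{stab},
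\[
\|\tilde u-u\|_+\lesssim\mu^{-1}\|\tilde\bT-\bT\|_2\|u\|_+\lesssim N^2\eta\|f\|_- .
\]
So it suffices to solve the new problem to a constant multiple of the accuracy $\varepsilon$. We drop the tildes. With atoms $t_j$ and weights $\nu_j$, the entries below the diagonal are $T_{ni}=-\sum_{j=1}^r\nu_j(1-t_j)t_j^{\,n-i-1}$.

Bisect $\{1,\dots,N\}$ recursively to form a binary tree. If $I$ and $I'$ are a left and a right sibling, then $\bT[I',I]$ has an explicit factorization through $r$ columns. Moreover,
\[
\bP_\lambda^{-1}[I',I]=-(\bP_\lambda[I',I'])^{-1}\,\bT[I',I]\,(\bP_\lambda[I,I])^{-1}.
\]
So on each spatial component $\bK[I',I]={\bf X}_I{\bf Y}_I^{\rm T}$, where ${\bf X}_I$ and ${\bf Y}_I$ have $r$ columns. Triangular Toeplitz systems are solved by FFT \cite{commenges}, so all these factors cost $\mathcal O(rNJ\log^2N)$ flops.

Represent a space-time vector $v$ by storing $v^n$ at leaf $n$ and ${\bf Y}_I^{\rm T}v[I]$ at each left sibling $I$. On each spatial component,
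\[
(\bK v)^n=K_0v^n+\sum_{(I,I'):\,n\in I'}{\bf X}_I[n,:]\,\big({\bf Y}_I^{\rm T}v[I]\big).
\]
Call it an \emph{access} to evaluate one block $(\bK v)^n$, or to add a given vector to one block $v^n$. An access touches $\mathcal O(\log N)$ nodes of the tree.

\emph{Step 2: sparse updates.} Put $v_k=\hat g_k+y_k$, so that $z_k=\hat f-\bK v_k$. By induction,
\[
x_k=\gamma_kx_0+(1-\gamma_k)\hat f-\bK\chi_k .
\]
Here $\gamma_0=1$ and $\chi_0=0$. The scalars $\gamma_k$ obey \eqref{step1} with $\bar z_k$ replaced by $0$. The vectors $\chi_k$ obey \eqref{step1} with $\bar z_k$ replaced by $2v_{k-1}-v_{k-2}$, where $v_{-1}=v_0$.

Before iteration $k$ we keep $v_{k-1}$, $v_{k-2}$, and the vectors $\chi_i,\hat g_i$ for $i=k-1,\pi(k-1),\pi(\pi(k-1)),\dots,0$. This list of indices contains $\pi(k)$. These are $\mathcal O(q)$ vectors, which we call registers and represent as in Step 1. We also store $x_0$, $\hat f$ and $\bC z_{k-1}$ explicitly.

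Iteration $k$ changes the registers in two ways. It replaces them by linear combinations of each other, with scalar coefficients independent of $n$. It also adds vectors that are supported on the sampled levels or on the coarse levels. The values $x_k^n$ and $x_{\pi(k)}^n$ are read only at sampled levels. The vector $y_k$ solves
\[
(\bI+\bC\bK\bC)y_k=\bC(\hat f-\bK\hat g_k)-\bC z_{k-1}.
\]
On each spatial component this is a triangular Toeplitz system of order $\lfloor N/m\rfloor$. Its right-hand side takes $\lfloor N/m\rfloor$ accesses.

\emph{Step 3: deferred linear combinations.} The representation is linear. Hence a linear combination of registers acts on the data at every node by the same scalar matrix of order $\mathcal O(q)$. We postpone this action until the node is next touched, and record at each node when it was last brought up to date. Precompute the products of the $\mathcal O(R)$ scalar matrices over dyadic ranges. Every pending product is then a product of $\mathcal O(q)$ stored ones. An access, with this updating included, costs $\mathcal O((rJq^2+q^4)\log N)$ flops.

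\emph{Step 4: the count.} A sweep makes $\mathcal O(Nq^2)$ expected accesses for the samples and $\mathcal O(RN/m)=\mathcal O(N)$ for the coarse levels. It makes $\mathcal O(N)$ more to load $\hat g_0$ and to read the output. The coarse systems cost $\mathcal O(NJ\log N)$ flops per sweep. The sampled levels are generated from geometrically distributed gaps, at a cost nearly proportional to their number. Each spatial solve needs two changes of basis. Since $q=\mathcal O(\log N)$ and $S=\mathcal O(\log(N/\varepsilon))$, the operation count follows.

Within an iteration, the accesses are grouped by node through parallel sorting, and the contributions to a node are added along a binary tree. The Toeplitz operations also have polylogarithmic depth. This gives the depth bound.
\end{proof}

\section{Optimality of the Speed-Up}\label{sec:lower}
We now consider linear problems \eqref{scheme} in which $\bL_0$ is a nonnegative multiple of $\bI$. An instance is \emph{admissible} if each $\bL_n$ is symmetric, $\bL_n\succeq\bL_0$, and $\bL_n\preceq\kappa\bL_0$ when $\kappa<\infty$. A \emph{black-box algorithm} knows $\bT$, $\bL_0$, $\kappa$ and $f$. In each round it submits at most $W$ queries $(n,s,v)$ with $s>0$, and receives $(s\bI+\bL_n)^{-1}v$ and $\bL_nv$. It may be adaptive and randomized, and all other computation is free. On these instances the method of Section \ref{sec:method} is such an algorithm.

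\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let Assumption \ref{ass}{\rm(i)} hold, and let $N\geq2$, $W\geq1$, $\kappa\in[2,\infty]$ and $\varepsilon\leq c_0\Lambda^{-1/2}$. Suppose that a black-box algorithm achieves \eqref{acc} on all admissible instances, for all $J$. Then its worst-case expected number of queries is at least $N/2$, and its worst-case expected number of rounds is at least
\[
c_0\Big(\frac NW+\sqrt\Lambda\Big).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the number of queries.} Take $J=1$, $\bL_0=1$ and $f^n=1$. Let the $\bL_n$ be independent and uniform on $\{1,2\}$. Then $u^n=(1+((\bI-\bT)u)^n)/(1+\bL_n)$. The numerator is at least $1$ and does not depend on $\bL_n$. So switching $\bL_n$ changes $u^n$ by at least $1/6$. If level $n$ is never queried, the switch does not change the run of the algorithm. Hence
\[
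\E\|\hat u-u\|_+^2\geq\tfrac1{144}\,\E\,\#\{n:\ n\text{ is never queried}\}.
\]
We have $\|f\|_-^2\leq N$. So for $\varepsilon\leq1/20$, at least $N/2$ distinct levels are queried on average. The expected number of rounds is then at least $\max\{N/(2W),1/2\}$. It remains to prove a bound of order $\sqrt\Lambda$ when $\Lambda$ exceeds an absolute constant.

\emph{Step 2: a chain.} Let $D=\lfloor c_5\sqrt\Lambda\rfloor\geq2$ with a small absolute constant $c_5$. Let $\iota_j$ denote the coordinate vectors. Let $\Pi_n$ be the orthogonal projector in $\R^D$ onto the span of the vectors $\iota_j-\iota_{j+1}$ with $1\leq j<D$ and $j\equiv n\pmod2$. Put $\lambda=1/\kappa\leq\frac12$, so that $\Lambda^{-1}\leq\mu+\lambda\leq2\Lambda^{-1}$. Consider the admissible instance
\[
\bL_0=\lambda\bI,\qquad\bL_n=\lambda\bI+(1-\lambda)\Pi_n,\qquad f^n=\iota_1 .
\]
Let $u_j\in\R^N$ be the $j$th spatial component of its solution. We claim that
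\begin{equation}\label{far}
\|u_D\|_2^2\gtrsim N\Lambda .
\end{equation}

The sum $\Sigma=\sum_ju_j$ solves $\bP_\lambda\Sigma=(1,\dots,1)^{\rm T}$, so $\Sigma^n=\rho_0+\dots+\rho_{n-1}$. By Lemma \ref{lem:P}, $\frac nN\Sigma^N\leq\Sigma^n\leq\Sigma^N$. Adding the $N$ equations gives $N=\sum_n(b_{N-n}+\lambda)\Sigma^n\leq N(\mu+\lambda)\Sigma^N$. Therefore
\[
A:=\|\Sigma\|_2/D\gtrsim\Lambda\sqrt N/D .
\]

Let $V^2=\sum_j\|u_{j+1}-u_j\|_2^2$. Every time level has a neighbour of the other parity, so
\[
V^2\lesssim\sum_{n=1}^N\|\Pi_nu^n\|_2^2+\sum_{n=2}^N\|u^n-u^{n-1}\|_2^2 .
\]
The time differences of $u$ are the convolution of $\bP u$ with $(\rho_i-\rho_{i-1})$, where $\rho_{-1}=0$. This sequence has $\ell^1$ norm at most $2$. By \eqref{coer}, the last sum is therefore $\lesssim\ip{\bP u}{u}$. Testing the equation with $u$ now gives $V^2\lesssim\ip fu\leq\sqrt N\|u_1\|_2$.

For every $j$ we have $\|u_j-\Sigma/D\|_2\leq\sqrt D\,V$. Hence $V^2\lesssim\sqrt N(A+\sqrt DV)$, and so
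\[
DV^2\lesssim D\sqrt NA+D^2N\lesssim\Big(\frac{D^2}\Lambda+\frac{D^4}{\Lambda^2}\Big)A^2 .
\]
For small $c_5$ this gives $\sqrt DV\leq A/2$. Then $\|u_D\|_2\geq A/2$, which proves \eqref{far}.

\emph{Step 3: hiding the chain.} Put $Q=DW+N$ and $J'=8DQ$, and identify $\R^J$ with $\R^D\otimes\R^{J'}$. Let $\bU$ be Haar distributed among the orthogonal matrices that fix $\iota_1\otimes\iota_1$. Take
\[
\bL_0=\lambda\bI,\qquad\bL_n=\lambda\bI+(1-\lambda)\bU(\Pi_n\otimes\bI)\bU^{\rm T},\qquad f^n=\iota_1\otimes\iota_1 .
\]
The solution is $\bU(u^n\otimes\iota_1)$, with $u$ from Step 2. As $\Pi_n$ is a projector, the answers to a query are known linear combinations of $v$ and $\bU(\Pi_n\otimes\bI)\bU^{\rm T}v$.

Fix the random choices of the algorithm, follow it for at most $D-2$ rounds, and expose $\bU$ gradually. At each moment $\bU$ is known on a subspace $\mathcal V$, which initially is spanned by $\iota_1\otimes\iota_1$. Conditionally on what has been exposed, $\bU$ is a uniformly distributed isometry from $\mathcal V^\perp$ onto $(\bU\mathcal V)^\perp$.

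For a query $v$, the component of $\bU^{\rm T}v$ in $\mathcal V$ is known. The other component has known length and a uniformly distributed direction in $\mathcal V^\perp$. If it is nonzero, we generate that direction by projecting a fresh standard Gaussian vector onto $\mathcal V^\perp$, and we add the Gaussian vector to $\mathcal V$. Once all queries of a round have been treated, we add the vectors $(\Pi_n\otimes\bI)\bU^{\rm T}v$ to $\mathcal V$ and expose $\bU$ on them. This determines the answers. Both kinds of exposure preserve the stated conditional law, by invariance of Haar measure. At the end, the $N$ output vectors $\hat u^n$ are treated as queries that receive no answer.

At most $Q$ Gaussian vectors are needed, and we may draw them in advance. Let $\mathcal Z\subset\R^{J'}$ be the span of their $DQ$ blocks. The space $\R^D\otimes\mathcal Z$ is invariant under $\Pi_n\otimes\bI$, and $\Pi_n$ is tridiagonal. So after $k$ rounds,
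\[
\mathcal V\subset{\rm span}\{\iota_1,\dots,\iota_{k+1}\}\otimes\iota_1+\R^D\otimes\mathcal Z .
\]
If the algorithm stops within $D-2$ rounds, the $D$th block of each $\bU^{\rm T}\hat u^n$ lies in $\mathcal Z$. Its squared Euclidean error is then at least $\|u_D\|_2^2\,{\rm dist}(\iota_1,\mathcal Z)^2$.

The projection of $\iota_1$ onto $\mathcal Z$ has expected squared length $DQ/J'=1/8$. So ${\rm dist}(\iota_1,\mathcal Z)^2\geq\frac12$ with probability at least $\frac34$. Suppose that the expected number of rounds is at most $(D-1)/2$. Then the algorithm stops within $D-2$ rounds with probability at least $\frac12$. Both events occur with probability at least $\frac14$. By \eqref{far}, the mean squared error in $\|\cdot\|_+$ is $\gtrsim(\mu+\lambda)N\Lambda\geq N$. Since $\|f\|_-^2\leq N\Lambda$, this contradicts \eqref{acc} if $c_0$ is small. Hence some instance needs more than $(D-1)/2\gtrsim\sqrt\Lambda$ expected rounds. Together with Step 1, this proves the theorem.
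\end{proof}

\section{Concluding Remarks and Future Works}\label{sec:concl}
We have given a PinT method for the L1 and backward Euler schemes that needs only a polylogarithmic factor more spatial solves than time stepping, whatever the contrast, the domain or the convex nonlinearity. In the setting of Theorem \ref{thm:lower}, Corollary \ref{cor} and the lower bound show that the best possible number of rounds on $W$ processors is $N/W+\min\{\sqrt\kappa,N^{\alpha/2}\}$, up to logarithmic factors. The following questions remain.
\begin{itemize}
\item Our analysis assumes exact spatial solves and exact arithmetic. The constants are not optimized and we report no experiments, so the size of $N$ at which the method becomes competitive is unknown.
\item The lower bound uses general symmetric matrices of large order. It does not exclude fewer rounds for methods that read the entries of a particular discretization.
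\item We do not know whether a deterministic method can attain both bounds of Theorem \ref{thm:main}.
\item Lemma \ref{lem:noise} rests on causality, but Lemma \ref{lem:coarse} uses uniform time steps and \eqref{smooth} uses the gradient structure. Graded meshes and convection terms require further arguments.
\end{itemize}

\end{document}
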